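# Sharp Dimension Bounds for Linear Models subject to AUC-based Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness constraints based on the area under the ROC curve (AUC) are non-convex, so they are often replaced by convex surrogates or by linear pre-processing. For linear models, these replacements guarantee the original constraint only if the models they admit span a subspace in which every model is fair. We determine how large such a subspace can be. With $d$ features and fairness level $\kappa$, every distribution with a density has one of dimension $\Omega(\kappa^2d)$, and it can be found from samples. For five standard metrics this order is optimal, with no logarithmic loss, whenever $\kappa\ge d^{-1/2+a}$ for a fixed $a>0$. The obstruction already occurs for Gaussian mixtures. On them, every linear pre-processing that guarantees group AUC fairness limits the AUC to $1/2+O(\kappa)$ on a random task for which the original constraint permits an AUC of one.

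## 1 INTRODUCTION

Risk scores used in lending, hiring and medicine are often thresholded long after they are trained. It is therefore useful to state fairness requirements for the score itself. A common way is to require that two AUCs, computed on different pairs of subpopulations, differ by at most a level $\kappa$ (Kallus and Zhou, 2019; Borkan et al., 2019; Vogel et al., 2021).

Yao, Lin and Yang (2023) maximize AUC under a general class of such constraints. They replace the indicator in each AUC by a quadratic loss, which makes the problem convex for linear models. The replacement is approximate, and they suggest that the approximation gap explains their weaker results at small $\kappa$ on one dataset. This raises a question. *How much of the model space can a convex constraint of this kind keep, if every model it admits must really be fair?*

The feasible set of their surrogate is convex and symmetric about the origin, whichever convex loss is used. Since AUC ignores the scale of a score, such a set contains only fair models exactly when its linear span does. The question is thus about the largest subspace of fair models. For a constraint on the difference of two mean scores, removing one dimension is enough.

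In this paper, we show that the worst-case answer for AUC-based constraints is $\Theta(\kappa^2d)$, and $\Theta(\kappa^2d/q)$ for $q$ simultaneous constraints. The main contribution is the impossibility half. It must exclude $e^{\Theta(md)}$ essentially different subspaces of dimension $m$, which is too many for the usual concentration inequalities. We give a polynomial certificate of unfairness that survives arbitrary perturbations of constant relative size. We also derive the resulting cost in classification performance. One limitation is that our bounds match only when the dimension $\kappa^2d/q$ is at least a fixed, arbitrarily small, power of $d$.

## 2 RELATED WORKS

Convex fairness constraints include the covariance constraints of Zafar et al. (2017) and the surrogates of Yao et al. (2023). Lohaus et al. (2020) show that common relaxations can be satisfied by unfair classifiers. Our results apply to all symmetric convex constraints at once and measure what a valid one must discard.

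Linear concept erasure is a pre-processing method that projects the features so that a sensitive variable cannot be predicted linearly (Ravfogel et al., 2022). When prediction is measured by convex losses, matching the group means suffices, and this costs one dimension for a binary variable (Belrose et al., 2023). We are not aware of a corresponding sharp bound for AUC.

The closest geometric result is by Klartag (2010). He obtains nearly radial $m$-dimensional marginals by placing a measure in radial isotropic position and projecting at random. Algorithm 1 follows this idea. His condition $d\ge(C/\epsilon)^{Cm}$ restricts $m$ to $O(\log d)$, while the weaker symmetry needed here allows $m$ proportional to $d$. Fair subspaces are also related to the deep flats studied by Bukh et al. (2010) and Magazinov and Pór (2018), as discussed after Corollary 2.

Alexander (1990) bounds the discrepancy of half-spaces from below in fixed dimension. Bickel et al. (2018) and Montanari and Zhou (2022) study data-dependent projections of Gaussian samples onto a fixed number of dimensions. We need the exact growth in $m$. Our certificate perturbs a Gaussian weight vector by a Hermite-weighted sum of data points. This device is taken from work on memorization by neural networks (Bubeck et al., 2020), where the analysis loses logarithmic factors. We avoid that loss by differentiating in a correlation parameter.

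## 3 PRELIMINARIES

A data point is $z=(\xi,\zeta,\gamma)$, with features $\xi\in\mathbb R^d$, label $\zeta\in\{1,-1\}$ and a sensitive variable $\gamma$ taking finitely many values. A model $w\in\mathbb R^d$ assigns the score $w^\top\xi$. We write $\|\cdot\|$ for the Euclidean or operator norm and set $\operatorname{sgn}(0)=0$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

**Definition 1 (AUC-based fairness metric; Yao et al., 2023).** For independent data points $z,z'$ and sets $\mathcal G,\mathcal G'$ of positive probability, let
$$\mathrm{AUC}_w(\mathcal G,\mathcal G')=\tfrac12+\tfrac12\,\mathbb E\big[\operatorname{sgn}(w^\top(\xi-\xi'))\mid z\in\mathcal G,\ z'\in\mathcal G'\big].$$
Four such sets define the metric $|\Delta(w)|$, where $\Delta(w)=\mathrm{AUC}_w(\mathcal G_1,\mathcal G_1')-\mathrm{AUC}_w(\mathcal G_2,\mathcal G_2')$.

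Ties count one half here. This agrees with the original definition when $w\ne0$ and $\xi$ has a density. Appendix A lists five examples. With $\mathcal D_\pm=\{\zeta=\pm1\}$, the training problem is
$$\max_w\ \mathrm{AUC}_w(\mathcal D_+,\mathcal D_-)\quad\text{s.t.}\quad|\Delta(w)|\le\kappa.\tag{1}$$

Let $Z_i$ have the law of $\xi-\xi'$ given $z\in\mathcal G_i$ and $z'\in\mathcal G_i'$. Let $Z$ equal $Z_1$ or $-Z_2$ with probability $1/2$ each. Then
$$\Delta(w)=\mathbb E\operatorname{sgn}(w^\top Z).\tag{2}$$
For a convex loss $\ell\ge0$, the surrogate constraints of Yao et al. are
$$\mathbb E\ell(-w^\top Z_1)+\mathbb E\ell(w^\top Z_2)\le1+\kappa,\qquad \mathbb E\ell(w^\top Z_1)+\mathbb E\ell(-w^\top Z_2)\le1+\kappa.\tag{3}$$

**Definition 2 (Fair set).** Given $q$ metrics, a set $\mathcal S\subset\mathbb R^d$ is *$\kappa$-fair* if each metric is at most $\kappa$ at every $w\in\mathcal S$.

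The next lemma reduces our question to subspaces. All lemmas are proved in Appendix B, and all theorems and corollaries in Appendix C.

**Lemma 1.** *The solution set of (3) is convex and symmetric about the origin. A nonempty symmetric convex set is $\kappa$-fair if and only if its span is $\kappa$-fair.*

Suppose that $\ell$ is quadratic, the features have second moments, and $2\ell(0)<1+\kappa$, as in the strict feasibility lemma of Yao et al. Then (3) holds near the origin, so it excludes no linear ranking.

Covariance constraints are also symmetric and convex. A linear pre-processing $\xi\mapsto H\xi$ admits exactly the models in the row space of $H$. Bounds on fair subspaces therefore apply to all three approaches.

## 4 GENERAL CASE

In this section, we construct a large fair subspace under one assumption.

**Assumption 1.** The feature vector $\xi$ has a density.

The construction starts from the following normalization.

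**Proposition 1 (Forster, 2002).** *Consider $N\ge d$ vectors $v_i\in\mathbb R^d$, any $d$ of which are linearly independent. There is an invertible $T$ such that the vectors $x_i=Tv_i/\|Tv_i\|$ satisfy $\frac1N\sum_ix_ix_i^\top=\frac1d\mathrm{Id}$.*

Algorithm 1 needs only an approximate $T$, which can be computed in polynomial time (Diakonikolas et al., 2023).

---
**Algorithm 1** Fair Subspace by Random Projection

1. **Input:** $q$ metrics and a dimension $m\le d$.
2. For each metric, draw $N=\lceil d^2/(qm)\rceil$ independent copies of its vector $Z$ in (2).
3. Find an invertible $T$ such that the average of $xx^\top$ over all $qN$ vectors $x=TZ/\|TZ\|$ is $\preceq\frac2d\mathrm{Id}$.
4. Draw $G\in\mathbb R^{m\times d}$ with independent standard Gaussian entries.
5. **Output:** the row space of $GT$.
---

After Step 3, the projected distribution obeys the same exponential moment bounds as a sample of about $d/q$ independent Gaussian points. The next two lemmas make this precise.

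**Lemma 2.** *Let $x=x(\omega)$ be a random unit vector in $\mathbb R^d$, independent of $G$, with $\mathbb Exx^\top\preceq\mathrm{Id}/D$. For every bounded measurable function $\psi(\omega,y)$ with $y\in\mathbb R^m$,*
$$\ln\mathbb E_G\exp\big(D\,\mathbb E_\omega\psi(\omega,Gx)\big)\le D\,\mathbb E_\omega\ln\mathbb E_g\,e^{\psi(\omega,g)}.$$

**Lemma 3.** *In the same setting, let $h\ge m$. With probability at least $1-e^{-h}$ over $G$,*
$$\sup_{u\in\mathbb R^m}\big|\mathbb E_x\operatorname{sgn}(u^\top Gx)\big|\le C\sqrt{h/D}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $m$-dimensional subspace that is $\kappa$-fair with*
$$\kappa=C\sqrt{q\,(m+\ln(2q/\delta))/d}.$$

## 5 GAUSSIAN-MIXTURE CASE

In this section, we show that Theorem 1 cannot be improved for the following distributions.

**Definition 3 (Random mixture).** Let $n$ be a multiple of four and $s\in[0,1]$. Split $\{1,\dots,n\}$ into four equal *cells*, one for each value of $(\zeta,\gamma)\in\{1,-1\}^2$. Draw independent standard Gaussian centers $\mu_1,\dots,\mu_n\in\mathbb R^d$ and then fix them. A data point is generated by choosing $i$ uniformly, setting $\xi=\mu_i+sg$, and reading $(\zeta,\gamma)$ from the cell of $i$.

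For $q$ constraints, we take $q$ equally likely strata, each with its own independent centers. We record the stratum in the sensitive variable and impose one metric within each stratum.

For $s=1$ this distribution has a smooth density. For $s=0$ it is the empirical distribution of a sample whose features are unrelated to label and group.

**Assumption 2.** The four sets of the metric are unions of cells, and some cell $A$ satisfies
$$\beta:=\Pr(A\mid\mathcal G_1)-\Pr(A\mid\mathcal G_1')-\Pr(A\mid\mathcal G_2)+\Pr(A\mid\mathcal G_2')\ne0.$$

Every example in Appendix A satisfies this assumption. Each probability above is a multiple of $1/12$, so $|\beta|\ge1/12$.

Our main tool turns a large odd moment into an unbalanced half-space. For a matrix $X$, let $\|X\|_{2\to r}=\sup_{\|v\|=1}\|Xv\|_r$.

**Lemma 4.** *Let $r\ge2$ be an integer and $B,K\ge1$. Suppose a matrix $X$ with rows $x_j\in\mathbb R^m$ satisfies*
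$$\|X\|\le B\sqrt K,\qquad\|X\|_{2\to r}\le B,$$
*and let $P(v)=\sum_j(x_j^\top v)^{2r+1}$. Then every random vector $V$ with $\|V\|\in\{0,1\}$ satisfies*
$$\sup_u\big|\mathbb E\operatorname{sgn}(u^\top V)\big|\ge c\,\frac{(\mathbb EP(V))^2}{\sqrt K},$$
*where $c>0$ depends only on $r$ and $B$.*

A subspace chosen after seeing the centers can make the projected centers violate the second norm bound. We therefore build $P$ from a nearby matrix that satisfies it.

Within one stratum, $Z$ has the law of $\mu_I-\mu_{I'}+\sqrt2sg$. Here the index pair $(I,I')$ is uniform on $\mathcal G_1\times\mathcal G_1'$ or on $\mathcal G_2'\times\mathcal G_2$, with probability $1/2$ each. For $X\in\mathbb R^{n\times m}$ with rows $x_i$, define
$$Y_X=\mathbb 1_{\{I\ne I'\}}\Big(x_I-x_{I'}+s\sqrt{2/m}\,g\Big),\qquad\Gamma(X)=\sup_u\big|\mathbb E\operatorname{sgn}(u^\top Y_X)\big|.$$
The event $I=I'$ contributes zero to (2), because $g$ is symmetric. Hence, if $U\in\mathbb R^{d\times m}$ has orthonormal columns and $x_i=U^\top\mu_i/\sqrt m$, then
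$$\sup_u|\Delta(Uu)|=\Gamma(X).\tag{4}$$

**Lemma 5.** *Suppose Assumption 2 holds and $4\le m\le n\le m^{r/2}$. There are $p_0,\eta,c\in(0,1)$, depending only on $r$, and a measurable set $\mathcal X\subset\mathbb R^{n\times m}$ such that:*

1. *A matrix with independent $\mathcal N(0,1/m)$ entries lies in $\mathcal X$ with probability at least $p_0$.*
2. *If $X\in\mathcal X$ and $\|X'-X\|_F\le\eta\sqrt n$, then $\Gamma(X')>c\sqrt{m/n}$.*

A Gaussian matrix misses this neighborhood of $\mathcal X$ with probability $e^{-\Omega(mn)}$. This is small enough for a union bound over all subspaces.

**Theorem 2.** *For every integer $r\ge2$ there are $c_r>0$ and $C_r\ge2$ with the following property. Suppose Assumption 2 holds, $4\le m\le d$, $q\le d$ and*
$$\max\{m,\ C_rd/q\}\le n\le m^{r/2}.$$
*With probability at least $1-2e^{-d}$ over the centers, no $m$-dimensional subspace is $c_r\sqrt{m/n}$-fair.*

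Let $m^*(d,q,\kappa)$ be the largest $m$ such that a $\kappa$-fair subspace of dimension $m$ exists for every distribution satisfying Assumption 1 and every $q$ metrics. The two theorems together answer our question.

**Corollary 1.** *For every $a>0$ there are $c_a,C_a>0$ such that, for $q\le d$ and $0<\kappa\le c_a$,*
$$\Big\lfloor c\,\frac{\kappa^2d}{q}-\ln(4q)\Big\rfloor\ \le\ m^*(d,q,\kappa)\ \le\ C_a\Big(\frac{\kappa^2d}{q}+d^a\Big).$$
*The upper bound can be witnessed using any one of the metrics in Appendix A. When $q=1$, both bounds hold for all $\kappa\le1$.*

The theorems also have a geometric form. The *depth* of an affine flat is the infimum of the masses of the closed half-spaces containing it.

**Corollary 2.** *Let $1\le m\le d$. Every probability measure on $\mathbb R^d$ with a density has a flat of codimension $m$ and depth at least $\frac12-C\sqrt{m/d}$. If $m\ge d^a$ and $d$ is large in terms of $a$, some such measure has no flat of codimension $m$ with depth above $\frac12-c_a\sqrt{m/d}$.*

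**Remark 1.** Magazinov and Pór (2018) guarantee depth $\frac1{m+1}+\frac1{3(m+1)^3}$ for $2\le m\le d-1$. The formula suggested by Bukh et al. (2010) falls short of $1/2$ by an amount of order $m/d$. In the range of Corollary 2, the correct order is $\sqrt{m/d}$.

## 6 CLASSIFICATION PERFORMANCE

In this section, we translate the loss of dimensions into a loss of AUC. We use the group AUC metric,
$$\Delta(w)=\mathrm{AUC}_w(\{\gamma=1\},\{\gamma=-1\})-\tfrac12.$$
Neither this metric nor its surrogate (3) involves the label. A fair set can thus be built from the law of $(\xi,\gamma)$ and then used for any task. We test it on the random linear task $\zeta=\operatorname{sgn}(g^\top\xi)$.

**Theorem 3.** *Let $a>0$, $d\ge4$ and $d^{-1/2+a}\le\kappa\le1$. There is a distribution of $(\xi,\gamma)$ satisfying Assumption 1 such that:*

1. *The model $w=g$ has $\mathrm{AUC}_g(\mathcal D_+,\mathcal D_-)=1$, and $\mathbb E_g|\Delta(g)|\le C/\sqrt d$. Hence (1) has optimal value one with probability at least $1-Cd^{-a}$.*
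2. *Every nonempty symmetric convex $\kappa$-fair set $\mathcal S$ that does not depend on $g$ satisfies*
$$\mathbb E_g\sup_{w\in\mathcal S}\mathrm{AUC}_w(\mathcal D_+,\mathcal D_-)\le\tfrac12+C_a\kappa.$$

On this distribution, a linear map that hides the sensitive variable up to level $\kappa$ also hides a typical linear task up to level $O(\kappa)$.

## 7 CONCLUSION and LIMITATION

We studied symmetric convex sets of linear models that satisfy AUC-based fairness constraints. The largest dimension that can be guaranteed has order $\kappa^2d/q$, and a random projection attains it after a normalization. A guarantee of this form, fixed before the task is known, can cost almost all classification performance, even when the original constraint costs none.

Our bounds do not determine the order when $\kappa^2d/q=d^{o(1)}$, and we have not optimized the dependence on $a$. The results concern linear scores and do not cover non-symmetric sets, such as a neighborhood of one fair model. Algorithm 1 guarantees fairness and dimension, but not accuracy. Finally, the impossibility results use particular distributions, and real data may admit larger fair subspaces.

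## A EXAMPLES of FAIRNESS METRICS SATISFYING ASSUMPTION 2

The table lists the five examples of Yao et al. (2023). A pair gives the values of $(\zeta,\gamma)$, and $*$ means either value. The average equality gap has one version for each $y\in\{1,-1\}$.

| Metric | $\mathcal G_1$ | $\mathcal G_1'$ | $\mathcal G_2$ | $\mathcal G_2'$ | $A$ | $\beta$ |
|---|---|---|---|---|---|---|
| Group AUC | $(*,1)$ | $(*,-1)$ | $(*,*)$ | $(*,*)$ | $(1,1)$ | $1/2$ |
| Inter-group | $(1,1)$ | $(-1,-1)$ | $(1,-1)$ | $(-1,1)$ | $(1,1)$ | $1$ |
| Intra-group | $(1,1)$ | $(-1,1)$ | $(1,-1)$ | $(-1,-1)$ | $(1,1)$ | $1$ |
| Average equality gap | $(y,1)$ | $(y,*)$ | $(*,*)$ | $(*,*)$ | $(y,1)$ | $1/2$ |
| BPSN/BNSP | $(1,*)$ | $(-1,1)$ | $(1,1)$ | $(-1,*)$ | $(1,1)$ | $-1/2$ |

## B TECHNICAL LEMMAS AND THEIR PROOFS

We use the following standard facts. See Vershynin (2018) for (F1)–(F4), Janson (1997) for (F5), and Ball (1989) and Barthe (1998) for (F6).

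- **(F1) Concentration.** If $f$ is 1-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ beyond $t$ has probability at most $e^{-t^2/2}$. Consequently, the distance from $g$ to a set of probability at least $p$ exceeds $\sqrt{2\ln(1/p)}+t$ with probability at most $e^{-t^2/2}$.
- **(F2) Chevet's inequality.** For a standard Gaussian matrix $G$ with $m$ rows and a bounded set $\mathcal T$,
$$\mathbb E\sup_{\|u\|=1,\,v\in\mathcal T}u^\top Gv\le\mathbb E\sup_{v\in\mathcal T}g^\top v+\sqrt m\sup_{v\in\mathcal T}\|v\|.$$
- **(F3) Nets.** For $\epsilon\le1$, every subset of the unit ball of an $N$-dimensional normed space contains an $\epsilon$-net of size at most $(3/\epsilon)^N$.
- **(F4) VC bounds.** Under any probability measure, the half-spaces through the origin of $\mathbb R^d$ have $L^2$ covering numbers at most $(2/\epsilon)^{Cd}$ for $\epsilon<1$. With probability at least $1-\delta$, $N$ samples estimate all their masses within $C\sqrt{(d+\ln(1/\delta))/N}$.
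- **(F5) Hypercontractivity.** A polynomial $f$ of degree at most $k$ satisfies $\|f(g)\|_{L^p}\le(p-1)^{k/2}\|f(g)\|_{L^2}$ for $p\ge2$.
- **(F6) Geometric Brascamp–Lieb inequality.** If orthogonal projections $\Pi_j$ and weights $c_j>0$ satisfy $\sum_jc_j\Pi_j=\mathrm{Id}$, then $\mathbb E\prod_jf_j(\Pi_jg)^{c_j}\le\prod_j(\mathbb Ef_j(\Pi_jg))^{c_j}$ for all measurable $f_j\ge0$.

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The left-hand sides in (3) are convex in $w$, and replacing $w$ by $-w$ exchanges them. If $\mathcal S$ is nonempty, symmetric and convex, then $\bigcup_{t>0}t\mathcal S$ is a symmetric convex cone, so it equals the span of $\mathcal S$. The claim follows from $\Delta(tw)=\Delta(w)$ for $t>0$. ∎

*Proof of Lemma 2.* First let $\omega$ take finitely many values $\omega_j$, and write $x_j=x(\omega_j)$. On $\mathbb R^{m\times d}$, use the projections $\Pi_jG=Gx_jx_j^\top$, the weights $c_j=D\Pr(\omega_j)$ and the functions $e^{\psi(\omega_j,Gx_j)}$.

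The matrix $\mathrm{Id}-\sum_jc_jx_jx_j^\top$ is positive semidefinite. Add its unit eigenvectors to the family, weighted by their positive eigenvalues and carrying the constant function one. Now (F6) applies and gives the claim.

In general, fix $D'<D$ and take the empirical distribution of $N$ independent copies of $\omega$. Almost surely it satisfies the hypothesis with $D'$ for all large $N$. The law of large numbers, Fubini's theorem and bounded convergence give the claim with $D'$. Finally, let $D'\uparrow D$. ∎

### B.2 Proof of Lemma 3

Let $\epsilon=\sqrt{h/D}$. We may assume $\epsilon\le1$. Let $\psi:\mathbb R^m\to[-1,1]$ and $0<\lambda\le1$. Lemma 2, the bound $e^t\le1+t+t^2$ for $|t|\le1$, and Markov's inequality give
$$\mathbb E_x\psi(Gx)\le\mathbb E\psi(g)+\lambda\,\mathbb E\psi(g)^2+\frac{y}{\lambda D}\tag{5}$$
with probability at least $1-e^{-y}$.

Let $J=\lfloor\log_2(1/\epsilon)\rfloor$. For $0\le j\le J$, take a $4^{-j}$-net $\mathcal N_j$ of the unit sphere of $\mathbb R^m$ with at most $(3\cdot4^j)^m$ points. Put $y_j=6(j+1)h$ and $F(u)=\mathbb E_x\operatorname{sgn}(u^\top Gx)$. We apply (5) to three families of functions.

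1. For $u\in\mathcal N_0$, take $\psi=\operatorname{sgn}(u^\top\cdot)$, $\lambda=\epsilon$ and $y=y_0$. This gives $F(u)\le7\epsilon$.
2. For $1\le j\le J$, consider $u\in\mathcal N_j$ and $u'\in\mathcal N_{j-1}$ with $\|u-u'\|\le5\cdot4^{-j}$. Take $\psi=\frac12(\operatorname{sgn}(u^\top\cdot)-\operatorname{sgn}(u'^\top\cdot))$, $\lambda=2^j\epsilon$ and $y=y_j$. Here $\mathbb E\psi=0$ and $\mathbb E\psi^2=\angle(u,u')/\pi\le\|u-u'\|/2$. This gives $F(u)-F(u')\le(12j+17)2^{-j}\epsilon$.
3. For $u\in\mathcal N_J$, take $\psi=\mathbb 1_{\{|u^\top\cdot|\le\epsilon\}}$, $\lambda=1$ and $y=y_J$. This gives $\Pr_x(|u^\top Gx|\le\epsilon)\le2\epsilon+6(J+1)\epsilon^2\le8\epsilon$.

Each family has at most $(3\cdot4^j)^{2m}\le e^{3(j+1)h}$ members at level $j$. The total failure probability is therefore at most $2\sum_{j\ge0}e^{-3(j+1)h}$.

Let $\Sigma=\mathbb Exx^\top$, which has trace one. By (F1) and (F2),
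$$\|G\Sigma^{1/2}\|\le1+(\sqrt m+3\sqrt h)/\sqrt D\le5$$
except with probability $e^{-9h/2}$. As $h\ge1$, all these bounds hold together with probability at least $1-e^{-h}$.

Given a unit vector $u$, let $u_j$ be a nearest point of $\mathcal N_j$. Summing the first two bounds gives $F(u_J)\le C\epsilon$. If $u^\top Gx$ and $u_J^\top Gx$ have different signs, then $|u_J^\top Gx|\le\epsilon$ or $|(u-u_J)^\top Gx|>\epsilon$. The first event has probability at most $8\epsilon$. Since $\|u-u_J\|\le4\epsilon^2$, Markov's inequality bounds the probability of the second by $25\cdot16\epsilon^4/\epsilon^2=400\epsilon^2$.

Thus $F(u)\le C\epsilon$ for all $u$. Since $F$ is odd, the proof is complete. ∎

### B.3 Proof of Lemma 4

Constants in this proof depend on $r$ and $B$. Put $k=2r$ and discard any zero rows of $X$. The hypothesis implies
$$\|Xv\|_p\le B\|v\|\quad\text{for all }p\ge r,\qquad\|x_j\|\le B.\tag{6}$$

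Let $H_b(g;x)=\|x\|^b\,\mathrm{He}_b(x^\top g/\|x\|)$, where $\mathrm{He}_b$ is the monic Hermite polynomial for the standard Gaussian measure. Write $\partial_v$ for the derivative in $g$ along $v$. Then
$$\partial_vH_b(g;x)=b\,(x^\top v)H_{b-1}(g;x),\qquad\mathbb E\,H_b(g;x)H_b(g;x')=b!\,(x^\top x')^b.$$
Define
$$\theta(g)=K^{-1/2}\sum_jH_k(g;x_j)\,x_j.$$

*Step 1: derivatives of $\theta$.* Fix a unit vector $v$. Put $\rho_j=x_j^\top v$ and $Q_b=\partial_v^b(v^\top\theta)$ for $0\le b\le k$. Then
$$Q_b=\frac{k!}{(k-b)!}K^{-1/2}\sum_j\rho_j^{b+1}H_{k-b}(g;x_j),\qquad Q_k=k!\,K^{-1/2}P(v).$$
We claim that
$$\|Q_b\|_{L^k}\le CK^{-b/(2k)}.\tag{7}$$
By (F5), it suffices to bound the $L^2$ norm.

If $b\le r$, then $k-b\ge r$. By (6), the symmetric matrix with entries $(x_i^\top x_j)^{k-b}$ has absolute row sums at most $C$, so its norm is at most $C$. Hölder's inequality then gives
$$\mathbb EQ_b^2\le\frac CK\sum_j\rho_j^{2b+2}\le\frac CK\Big(\sum_j\rho_j^2\Big)^{1-b/k}\Big(\sum_j\rho_j^{2k+2}\Big)^{b/k}\le CK^{-b/k}.$$

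If $b>r$, the triangle inequality and (6) give $\|Q_b\|_{L^2}\le CK^{-1/2}\sum_j|\rho_j|^{b+1}\le CK^{-1/2}$. Since $K\ge1$, this proves (7).

*Step 2: a family of random models.* Fix $t\in(0,1]$ and let $g'$ be an independent copy of $g$. For $\alpha\in[0,1]$, set
$$u_\alpha=\alpha g+\sqrt{2-\alpha^2}\,g'+t\,\theta(g),\qquad\Psi(\alpha,v)=\mathbb E\operatorname{sgn}(u_\alpha^\top v).$$
Let $\phi(y)=2\Phi(y)-1$, where $\Phi$ is the standard normal distribution function. Every derivative of $\phi$ is bounded.

Write $g=yv+g^\perp$ with $g^\perp\perp v$. Split $\sqrt{2-\alpha^2}\,v^\top g'$ into independent Gaussian parts of variances $1-\alpha^2$ and $1$. Integrating out the second part gives
$$\Psi(\alpha,v)=\mathbb E\,\phi\big(y'+tQ_0(yv+g^\perp)\big),$$
where $(y,y')$ is a standard Gaussian pair with correlation $\alpha$, independent of $g^\perp$.

For smooth $f$ whose derivatives have polynomial growth, Gaussian integration by parts gives Price's formula $\frac{d}{d\alpha}\mathbb Ef(y,y')=\mathbb E\,\partial_y\partial_{y'}f(y,y')$. We apply it $k$ times and expand by the chain rule:
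$$\partial_\alpha^k\Psi(\alpha,v)=\sum_\pi t^{|\pi|}\,\mathbb E\Big[\phi^{(k+|\pi|)}(y'+tQ_0)\prod_{L\in\pi}Q_{|L|}\Big].\tag{8}$$
The sum runs over the partitions $\pi$ of $\{1,\dots,k\}$, and $|\pi|$ is the number of blocks.

*Step 3: the leading term.* The block sizes of a partition sum to $k$. By (7) and Hölder's inequality, $\mathbb E\prod_{L\in\pi}|Q_{|L|}|\le CK^{-1/2}$. The partitions with at least two blocks therefore contribute at most $Ct^2K^{-1/2}$ in absolute value.

The one-block term equals $t\,k!\,K^{-1/2}P(v)\,\mathbb E\phi^{(k+1)}(y'+tQ_0)$. We have $|P(v)|\le C$ by (6) and $\mathbb E|Q_0|\le C$ by (7). Deleting $tQ_0$ thus changes this term by at most $Ct^2K^{-1/2}$.

Let $b_k=k!\,\mathbb E\phi^{(k+1)}(y')$. This is $2\,k!$ times the $k$-th derivative at zero of the $\mathcal N(0,2)$ density. It is nonzero because $k$ is even. We have shown that
$$\big|\partial_\alpha^k\Psi(\alpha,v)-b_k\,t\,K^{-1/2}P(v)\big|\le C_1t^2K^{-1/2}\tag{9}$$
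for all $\alpha\in(0,1)$ and all unit $v$. The same bound is trivial for $v=0$.

*Step 4: conclusion.* Let $\Gamma=\sup_u|\mathbb E\operatorname{sgn}(u^\top V)|$ and $f(\alpha)=\mathbb E_V\Psi(\alpha,V)$. The law of $u_\alpha$ does not depend on $v$, so Fubini's theorem gives $|f|\le\Gamma$. The derivatives of $\Psi$ in $\alpha$ up to order $k$ are bounded uniformly in $\alpha$ and $v$, so they commute with $\mathbb E_V$.

The $k$-th difference of $f$ on the points $0,1/k,\dots,1$ is at most $2^k\Gamma$ in absolute value. By the mean value theorem for differences, it equals $k^{-k}f^{(k)}(\alpha)$ for some $\alpha\in(0,1)$. Averaging (9) over $V$ yields
$$(2k)^k\,\Gamma\sqrt K\ge|b_k|\,t\,|\mathbb EP(V)|-C_1t^2.$$
We may assume $\mathbb EP(V)\ne0$. Take $t=|b_k\,\mathbb EP(V)|/(2C_1)$, after enlarging $C_1$ so that $t\le1$. This gives the stated bound. ∎

### B.4 Proof of Lemma 5

Constants in this proof depend on $r$. Put $K=n/m$. Let $V_X=Y_X/\|Y_X\|$, with $V_X=0$ when $Y_X=0$. For a fixed matrix $X$, define
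$$P_X(v)=\sum_{j\in A}(x_j^\top v)^{2r+1},\qquad S(X)=\operatorname{sgn}(\beta)\,\mathbb EP_X(V_X),$$
$$W(X)=\max\Big\{K^{-1/2}\|X\|,\ \ \|X\|_{2\to r},\ \ \big(\mathbb E[\|Y_X\|^{-2};\,I\ne I']\big)^{1/2}\Big\}.$$
In the first two steps, $X$ has independent $\mathcal N(0,1/m)$ entries.

*Step 1: the mean of $S$.* Condition on $(I,I')$ with $I\ne I'$. A row $x_j$ with $j\notin\{I,I'\}$ is symmetric and independent of $V_X$, so its term has mean zero. Let $\tau=\mathbb E(x_I^\top V_X)^{2r+1}$. By symmetry, the term $j=I'$ has mean $-\tau$.

The coordinates of $Y_X$ have variance $\sigma^2/m$, where $\sigma^2=2+2s^2\in[2,4]$. Moreover, $x_I$ equals $Y_X/\sigma^2$ plus an independent centered Gaussian vector. In the binomial expansion of $(x_I^\top V_X)^{2r+1}$, odd powers of the independent part have mean zero and the other terms are nonnegative. By Jensen's inequality,
$$\tau\ge\mathbb E(\|Y_X\|/\sigma^2)^{2r+1}\ge\sigma^{-(2r+1)}\ge2^{-2r-1}.$$

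We have $\Pr(I\in A)-\Pr(I'\in A)=\beta/2$, and the event $I=I'$ cancels from this difference. Therefore
$$\mathbb ES(X)=\tau|\beta|/2\ge4c_0,\qquad c_0:=2^{-2r-1}/96.$$

*Step 2: the set $\mathcal X$.* By (F2) and $n\le m^{r/2}$,
$$\mathbb E\|X\|\le2\sqrt K,\qquad\mathbb E\|X\|_{2\to r}\le1+\sqrt r\,n^{1/r}m^{-1/2}\le C.$$
Given $I\ne I'$, the mean of $\|Y_X\|^{-2}$ over $X$ and $g$ is $m/(\sigma^2(m-2))\le1$. Hence $\mathbb EW(X)\le C$.

Also $|S(X)|\le\|X\|_{2\to r}^{2r+1}$, so (F1) gives $\mathbb ES(X)^2\le C$. By the Cauchy–Schwarz and Markov inequalities, there is $B=B(r)\ge1$ with $\mathbb E[|S|;\,W>B]\le2c_0$. Let
$$\mathcal X=\{X:\ W(X)\le B,\ S(X)\ge c_0\}.$$
Then $2c_0\le\mathbb E[S;\,W\le B]\le c_0+B^{2r+1}\Pr(\mathcal X)$. This proves the first claim with $p_0=c_0B^{-2r-1}$.

*Step 3: perturbation.* Fix $X\in\mathcal X$ and $X'$ with $\|X'-X\|_F\le\eta\sqrt n$. Use the same $(I,I',g)$ for $Y_X$ and $Y_{X'}$. Each of $I,I'$ takes any given value with probability at most $4/n$, so $\mathbb E\|Y_{X'}-Y_X\|^2\le16\eta^2$.

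On $\{I\ne I'\}$ we have $\|V_{X'}-V_X\|\le2\|Y_{X'}-Y_X\|/\|Y_X\|$, including when $Y_{X'}=0$. The Cauchy–Schwarz inequality gives $\mathbb E\|V_{X'}-V_X\|\le8B\eta$.

By (6) and Hölder's inequality, $P_X$ is $(2r+1)B^{2r+1}$-Lipschitz on the unit ball. For a small enough $\eta=\eta(r)$, we therefore have $|\mathbb EP_X(V_{X'})|\ge c_0/2$. Apply Lemma 4 to the rows of $X$ indexed by $A$ and to $V=V_{X'}$. It gives $\Gamma(X')>c/\sqrt K$. ∎

## C PROOFS OF THE THEOREMS AND COROLLARIES

### C.1 Proof of Theorem 1

We use only that each $Z$ gives zero mass to every hyperplane through the origin. This follows from Assumption 1. Any $d$ of the $qN\ge d$ samples are then linearly independent almost surely, so Step 3 is possible by Proposition 1. The matrix $GT$ has rank $m$ almost surely.

Let $h=m+\ln(2q/\delta)$. We may assume $qh\le d$, since $|\Delta|\le1$. Fix one metric and let $\widehat\Delta$ be the sample version of (2). By (F4), except with probability $\delta/(2q)$,
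$$\sup_w|\Delta(w)-\widehat\Delta(w)|\le C\sqrt{d/N}\le C\sqrt{qm/d}.$$

Let $x$ be uniform on the $N$ normalized vectors of this metric. Then $\mathbb Exx^\top\preceq(2q/d)\mathrm{Id}$ and $\widehat\Delta(T^\top G^\top u)=\mathbb E_x\operatorname{sgn}(u^\top Gx)$. By Lemma 3, $|\widehat\Delta|\le C\sqrt{qh/d}$ on the output subspace, except with probability $\delta/(2q)$. A union bound over the $q$ metrics completes the proof. ∎

### C.2 Proof of Theorem 2

Take $p_0,\eta,\mathcal X$ from Lemma 5. Stack the centers of all strata as the rows of $M\in\mathbb R^{qn\times d}$. Since $qn\ge2d$, (F1) and (F2) give $\|M\|\le3\sqrt{qn}$ except with probability $e^{-d}$.

By (F3), the $d\times m$ matrices with orthonormal columns have an $(\eta/9)$-net in operator norm of size at most $(27/\eta)^{md}$. For each $U_0$ in the net, $MU_0$ is a standard Gaussian matrix. The product set $\mathcal X^q$ therefore contains $MU_0/\sqrt m$ with probability at least $p_0^q$.

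Apply (F1) with $t^2=2md(1+\ln(27/\eta))$ and take a union bound. Except with probability $e^{-md}$, every $U_0$ in the net satisfies
$$\operatorname{dist}_F\big(MU_0/\sqrt m,\ \mathcal X^q\big)\le\sqrt{2q\ln(1/p_0)/m}+\sqrt{2d(1+\ln(27/\eta))}.$$

Now let $U$ be any $d\times m$ matrix with orthonormal columns, and let $U_0$ be a nearest net point. Then $\|M(U-U_0)\|_F/\sqrt m\le\|M\|\eta/9\le\eta\sqrt{qn}/3$. Hence
$$\frac{\operatorname{dist}_F(MU/\sqrt m,\ \mathcal X^q)}{\sqrt{qn}}\le\frac\eta3+\sqrt{\frac{2\ln(1/p_0)}{mn}}+\sqrt{\frac{2d(1+\ln(27/\eta))}{qn}}.$$
Since $n\ge C_rd/q\ge C_r$, the right-hand side is less than $\eta$ when $C_r$ is large enough.

Squared distances add over the $q$ blocks. The block of some stratum is thus at distance less than $\eta\sqrt n$ from $\mathcal X$. By Lemma 5 and (4), the metric of that stratum exceeds $c_r\sqrt{m/n}$ somewhere in the range of $U$. ∎

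### C.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound is Theorem 1 with $\delta=1/2$.

For the upper bound, let $m=m^*(d,q,\kappa)$ and $r=\lceil2/a\rceil+2$. We may assume $m\ge(C_r+4)d^a$. Let $n$ be the least multiple of four that is at least $\max\{m,C_rd/q\}$. Then
$$n\le(C_r+4)d\le m^{1+1/a}\le m^{r/2}.$$
Theorem 2 with $s=1$ gives $\kappa>c_r\sqrt{m/n}$.

If $m>C_rd/q$, then $n\le2m$ and $\kappa>c_r/\sqrt2$. This case is excluded by taking $c_a=c_r/2$, and it cannot occur when $q=1$. Otherwise $n\le(C_r+4)d/q$, which gives $m\le C_a\kappa^2d/q$. ∎

*Proof of Corollary 2.* Let $\xi$ have the given law. The proof of Theorem 1 applies to $Z=(\xi,1)\in\mathbb R^{d+1}$. It gives an $m$-dimensional space $\mathcal E$ of affine functions $f$ with $|\mathbb E\operatorname{sgn}f(\xi)|\le\kappa:=C\sqrt{m/d}$. We may assume $\kappa<1$.

Then $\mathcal E$ contains no nonzero constant. Its common zero set is therefore a flat of codimension $m$, and $\mathcal E$ consists of all affine functions vanishing on that flat. Every closed half-space containing the flat contains a set $\{f\ge0\}$ with $0\ne f\in\mathcal E$. Its mass is at least $(1-\kappa)/2$.

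For the second claim, apply Theorem 2 to the group AUC metric in dimension $m-1$. Take $s=q=1$, $r=\lceil2/a\rceil+2$ and $n=4\lceil C_rd/4\rceil$. The hypotheses hold for large $d$, and the law of $Z$ has a density.

The affine functions vanishing on a flat of codimension $m$ include an $(m-1)$-dimensional space of linear functions. Since $\Delta$ is odd, one of them has $\Delta(w)<-c_r\sqrt{(m-1)/n}$. The half-space $\{x:w^\top x\ge0\}$ contains the flat, and its mass under the law of $Z$ is $(1+\Delta(w))/2$. ∎

### C.4 Proof of Theorem 3

*The distribution.* Take the law of $(\xi,\gamma)$ in Definition 3 with $s=q=1$, $r=\lceil1/a\rceil+2$ and $n=4\lceil C_rd/4\rceil$. Let $m=\lceil C_a'\kappa^2d\rceil$. Since $\kappa^2d\ge d^{2a}$, a large enough $C_a'$ ensures $m\ge4$, $n\le m^{r/2}$ and $c_r\sqrt{m/n}\ge\kappa$.

We can fix the centers so that $\|M\|\le3\sqrt n$ and every $\kappa$-fair subspace has dimension less than $m$. This follows from Theorem 2 and its proof when $m\le d$. When $m>d$, the second condition is automatic.

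*A moment bound.* For a unit vector $v$ and a fixed center, the components of $\xi$ along $v$ and orthogonal to $v$ are independent. The squared norm of the second is a noncentral $\chi^2_{d-1}$ variable, whose inverse has mean at most $1/(d-3)$. Hence
$$\mathbb E\frac{(v^\top\xi)^2}{\|\xi\|^2}\le\frac{\|Mv\|^2/n+1}{d-3}\le\frac Cd.$$
The same argument applies to $Z_1$, which has the law of $\mu_i-\mu_j$ plus Gaussian noise of covariance $2\,\mathrm{Id}$, with $i$ and $j$ uniform on the two groups.

Lemma 2 thus applies to both directions $\xi/\|\xi\|$ and $Z_1/\|Z_1\|$, with a one-row Gaussian matrix and $D=cd$. Using $\ln\cosh t\le t^2/2$, it gives, for every bounded $R$ and real $\lambda$,
$$\mathbb E_g\exp\big(\lambda\,\mathbb E_\xi[\operatorname{sgn}(g^\top\xi)R(\xi)]\big)\le\exp\big(\lambda^2\|R\|_{L^2}^2/(2D)\big).\tag{10}$$
The same bound holds with $Z_1$ in place of $\xi$.

*Part 1.* The score $g^\top\xi$ separates the two classes, so its AUC is one. Since $\Delta(g)=\frac12\mathbb E\operatorname{sgn}(g^\top Z_1)$, (10) with $R=1$ gives $\mathbb E_g|\Delta(g)|\le C/\sqrt d$. Markov's inequality gives the probability bound.

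*Part 2.* By Lemma 1, the span $\mathcal E$ of $\mathcal S$ has dimension less than $m$. Let $R_w(\xi)=\mathbb E_{\xi'}\operatorname{sgn}(w^\top(\xi-\xi'))$ and $\bar\zeta=\mathbb E_\xi\zeta$. Evaluating $\mathbb E[(\zeta-\zeta')\operatorname{sgn}(w^\top(\xi-\xi'))]$ once by symmetry and once by conditioning on the labels gives
$$\mathbb E_\xi[\zeta R_w(\xi)]=(1-\bar\zeta^2)\big(\mathrm{AUC}_w(\mathcal D_+,\mathcal D_-)-\tfrac12\big).$$
Therefore
$$\mathrm{AUC}_w(\mathcal D_+,\mathcal D_-)-\tfrac12\le\mathbb E_\xi[\zeta R_w(\xi)]+\tfrac12\bar\zeta^2.$$

By (10), $\mathbb E_g\bar\zeta^2\le C/d$, and the centered process $w\mapsto\mathbb E_\xi[\zeta R_w]$ has sub-Gaussian increments in the metric $\|R_w-R_{w'}\|_{L^2}/\sqrt D$. By Jensen's inequality and (F4), applied to the law of $\xi-\xi'$, the class $\{R_w:w\in\mathcal E\}$ has $L^2$ covering numbers at most $(4/\epsilon)^{Cm}$ for $\epsilon<2$. Dudley's entropy integral (Vershynin, 2018) now gives
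$$\mathbb E_g\sup_{w\in\mathcal E}\mathbb E_\xi[\zeta R_w]\le\frac C{\sqrt D}\int_0^2\sqrt{m\ln(4/\epsilon)}\,d\epsilon\le C\sqrt{m/d}\le C_a\kappa.$$
Since $1/d\le\kappa$, the proof is complete. ∎
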